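\documentclass[12pt,draftcls,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{define}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{exmpl}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ADD}{\mathrm{ADD}}
\newcommand{\PFA}{\mathrm{PFA}}
\newcommand{\REG}{\mathrm{REG}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{Moment Charts for Bayesian Quickest Change-Point Detection with Unknown Post-Change Parameters: Minimax Regret up to an Additive $\epsilon$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies Bayesian quickest change-point detection when the post-change distribution is known only up to a parameter in a compact subset of $\mathbb{R}^d$. The multi-chart procedures of Geng, Bayraktar and Lai have a relative loss $\epsilon$ in detection delay. Mixture rules, which are not recursive, have a relative loss $o(1)$. For smooth families we replace these relative guarantees by an additive one. Let $\alpha$ be the false alarm probability, $\rho$ the parameter of the geometric prior, and $b=|\log(\alpha\rho)|$. We show that the minimax regret with respect to an observer who knows the parameter equals $\frac d2\log b$ plus an explicit constant plus $o(1)$. We then propose a multi-chart procedure in which every chart also updates a few posterior moments. In an exponential family it comes within an additive $\epsilon$ of the minimax regret using $O(\log^{d+1}(1/\epsilon))$ registers, a number that depends on neither $\alpha$ nor $\rho$. For analytic families this number is multiplied by $O(\log^d b)$. Ordinary multi-chart procedures need at least order $(b/\log b)^{d/2}$ charts even to reach the right order of regret. We also find the exact asymptotic false alarm probability of the generalized likelihood ratio version of the Shiryaev--Roberts procedure.
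\end{abstract}

\section{Introduction}\label{sec:intro}
A system that monitors a radio channel, a production line or a seismic sensor should react soon after its data change distribution, and should seldom react before. Quickest change-point detection (QCD) formalizes this trade-off. In the Bayesian formulation \cite{Shiryaev}, the change-point is geometric with parameter $\rho$. The observer minimizes the average detection delay (ADD) while keeping the probability of false alarm (PFA) below $\alpha$. If the pre-change density $g$ and the post-change density are both known, the optimal rule compares a recursive statistic of Shiryaev--Roberts (SR) type with a threshold.

Often the post-change density $f_\lambda$ is known only up to a parameter $\lambda$ in a compact set $\Lambda$. Geng, Bayraktar and Lai \cite{GBL} run one SR chart for each point of a grid $\{\lambda_1,\ldots,\lambda_I\}\subset\Lambda$ and stop at the first alarm. Their main theorem states that this M-SR procedure, and a modified version of it, satisfy
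\begin{equation}\label{eq:GBL}
\ADD\le \frac{|\log\alpha|\,(1+o(1))}{D(f_\lambda,g)-\min_i D(f_\lambda,f_{\lambda_i})+|\log(1-\rho)|},
\end{equation}
where $D$ is the Kullback--Leibler divergence. A fine grid therefore loses at most a fraction $\epsilon$ of the efficiency. Counted in observations, however, the loss allowed by \eqref{eq:GBL} grows linearly in $|\log\alpha|$.

In this paper we determine, up to $o(1)$ observations, how much delay an unknown parameter must cost, and we show that a fixed grid comes arbitrarily close to this limit. Put $b=|\log(\alpha\rho)|$ and $\kappa(\lambda)=D(f_\lambda,g)+|\log(1-\rho)|$. The regret of a procedure is $\kappa(\lambda)$ times its excess delay over the best procedure that knows $\lambda$. For a smooth family with Fisher information $J$ and $\Lambda\subset\mathbb{R}^d$, we prove that the minimax regret over all stopping times is
\begin{equation}\label{eq:headline}
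\frac d2\log\frac{b}{2\pi e}+\log\int_\Lambda\frac{\sqrt{\det J(\lambda)}}{\kappa(\lambda)^{d/2}}\,d\lambda+o(1).
\end{equation}
In the proposed procedure, each chart carries $m$ posterior moments. From them it computes a lower bound on the SR statistic at every nearby parameter. With grid spacing $h$, the grid adds at most $C_0(h/h_0)^{m+1}$ to \eqref{eq:headline}, for constants $C_0$ and $h_0$. Already $m=1$ removes the term $\min_iD(f_\lambda,f_{\lambda_i})$ from \eqref{eq:GBL}. In an exponential family, $O(\log^{d+1}(1/\epsilon))$ registers give an additive loss $\epsilon$. The results hold both for fixed $\rho$ and when $\rho$ tends to zero with $\alpha$. We then extend the procedure to analytic families, such as the Cauchy location family, that have no finite-dimensional sufficient statistic.

Several lines of work are related to ours. In the Bayesian setting, Lai and Xing \cite{LaiXing} and Tartakovsky \cite{Tar19} prove first-order optimality with unknown parameters. The latter treats mixture rules for general dependent data. Higher-order Bayesian expansions for a known parameter appear in \cite{TV}. For composite alternatives, higher-order optimality has been established under other criteria. Pollak \cite{Pollak} and Fellouris and Tartakovsky \cite{FT} treat one-sided tests. Siegmund and Yakir \cite{SY} obtain minimaxity up to $o(1)$ for non-Bayesian change detection in exponential families. These are the closest predecessors of \eqref{eq:headline}, which also resembles the minimax redundancy of Clarke and Barron \cite{CB}. For a continuous parameter, their rules mix over a continuum of likelihood ratios.

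On the computational side, relative $\epsilon$-optimality of parallel charts goes back to Nikiforov \cite{Nik}. Lorden and Pollak \cite{LP} attain second-order optimality with three registers in the non-Bayesian problem for one-parameter exponential families. This is the closest predecessor of our procedure. The recent window-based rule of \cite{HPK} has excess delay $O((\log\log\gamma)^2)$ in parametric models, where $\gamma$ is the mean time to false alarm. Pruning algorithms \cite{Ward,Pish} compute the generalized likelihood ratio (GLR) exactly in exponential families, with memory that grows over time. To our knowledge, the constant in \eqref{eq:headline} is new for the Bayesian problem, and no earlier procedure with a bounded number of registers was shown to approach it. In exchange, our regularity assumptions are stronger than those of \cite{GBL,Tar19}.

We borrow several tools. The lower bound uses the Lagrangian method of \cite{Lorden77,Pollak,FT}. Freezing slowly varying terms, and computing error probabilities under a mixture measure, are techniques of Lai and Siegmund \cite{LS}. Our first-moment recursion is the forward smoothing recursion of online EM \cite{Cappe}. Lower bounds from odd Taylor polynomials of the exponential are used in variational inference \cite{LK,BZOM}.

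Section~\ref{sec:model} describes the model. Section~\ref{sec:main} presents the procedure and the main results, and Section~\ref{sec:ext} treats analytic families. Proofs are collected in Section~\ref{sec:proof}, and Section~\ref{sec:con} concludes.

\section{Model}\label{sec:model}
\subsection{Problem Formulation}
The change-point $t$ has the law $P(t=k)=\rho(1-\rho)^{k-1}$, $k\ge1$. Given $t$, the observations $X_1,X_2,\ldots$ are independent, with density $g$ before time $t$ and density $f_\lambda$ from time $t$ on. The unknown $\lambda$ lies in a compact set $\Lambda\subset\mathbb{R}^d$ of positive Lebesgue measure. We write $P^\lambda$ and $\E^\lambda$ for the joint law of $t$ and the observations and for its expectation. We write $P_\infty$ for the law with no change, and $\mathcal{F}_n=\sigma(X_1,\ldots,X_n)$. For a stopping time $\tau$, let
\[
\ADD(\tau;\lambda)=\E^\lambda[(\tau-t)^+],\qquad \PFA(\tau)=P^\lambda(\tau<t).
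\]
The second quantity does not depend on $\lambda$. Let $\cT_\alpha=\{\tau:\PFA(\tau)\le\alpha\}$, and put
\[
\mu=|\log(1-\rho)|,\qquad \kappa(\lambda)=D(f_\lambda,g)+\mu,\qquad b=|\log(\alpha\rho)|.
\]
Limits are taken as $\alpha\to0$. The parameter $\rho$ may be fixed, or may vary with $\alpha$ in any way such that $\rho\le\bar\rho<1$ and $\alpha|\log\rho|\to0$. Thus $b\to\infty$, $\alpha b\to0$ and $\mu\le\bar\mu:=|\log(1-\bar\rho)|$.

We assume that the family $f_\theta$ is defined on an open set $\mathcal{O}\supset\Lambda$ and satisfies the following conditions there.
\begin{itemize}
\item[(A1)] The densities $f_\theta$ and $g$ have a common support, and $\ell_\theta(x)=\log(f_\theta(x)/g(x))$ is three times continuously differentiable in $\theta$. A function $M(x)\ge1$ bounds $|\ell_\theta(x)|$ and the norms of these derivatives. For some $s_0>0$, the mean of $e^{s_0M(X)}$ is finite under $g$ and bounded under $f_\theta$, $\theta\in\mathcal{O}$.
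\item[(A2)] Different parameters give different distributions, and the Fisher information matrix $J(\theta)$ is nonsingular.
\item[(A3)] Under $f_\theta$, the variable $\ell_\theta(X)$ has no atoms. In particular $f_\theta\neq g$.
\end{itemize}
Examples are changes in a Gaussian mean or variance, in the parameters of a gamma law, or in a Cauchy location, with $\Lambda$ not containing the pre-change parameter. Discrete families are discussed in Remark~\ref{rmk:lattice}.

For a set $K$ we write $K^r=\{\theta:\mathrm{dist}(\theta,K)\le r\}$. We fix $r_0>0$ such that $\Gamma:=\Lambda^{3r_0}\subset\mathcal{O}$.

\subsection{Regret Formulation}
The problem posed in \cite{GBL} is to minimize $\ADD(\tau;\lambda)$ over $\cT_\alpha$ for all $\lambda$ at once. Beyond first order these objectives conflict. To describe the conflict, define
\[
\ADD^*(\lambda)=\inf_{\tau\in\cT_\alpha}\ADD(\tau;\lambda),\qquad
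\REG(\tau;\lambda)=\kappa(\lambda)\big[\ADD(\tau;\lambda)-\ADD^*(\lambda)\big].
\]
For a fixed continuous function $u$ on $\Gamma$, we consider
\begin{equation}\label{eq:P}
\REG^*_u=\inf_{\tau\in\cT_\alpha}\ \sup_{\lambda\in\Lambda}\big[\REG(\tau;\lambda)-u(\lambda)\big].
\end{equation}
The choice $u=0$ gives the minimax regret. Other choices accept more delay at some parameters in return for less at others.

\section{Moment Charts and Their Optimality}\label{sec:main}
\subsection{Moment charts}
The SR statistic tuned to $\theta$ is given by $R_0(\theta)=0$ and
\[
R_n(\theta)=\sum_{k=1}^n\exp\Big\{\sum_{q=k}^n(\ell_\theta(X_q)+\mu)\Big\}=(1+R_{n-1}(\theta))\,e^{\ell_\theta(X_n)+\mu}.
\]
The M-SR procedure stops when $R_n(\lambda_i)>B_i$ for some $i$. The modified M-SR procedure uses a maximum over $k$ in place of the sum.

Fix $h\in(0,r_0]$ and an odd integer $m\ge1$. Choose $\lambda_1,\ldots,\lambda_I\in\Lambda$ so that every point of $\Lambda$ is within $h/2$ of one of them; $I=O(h^{-d})$ points suffice. Let $\cB_i$ be the closed ball of radius $h$ about $\lambda_i$, and set
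\begin{equation}\label{eq:y}
y_i(x;\theta)=\ell_\theta(x)-\ell_{\lambda_i}(x),\qquad\theta\in\cB_i.
\end{equation}
Besides $R_n(\lambda_i)$, the $i$th chart stores functions $H^{(i)}_{n,1},\ldots,H^{(i)}_{n,m}$ of $\theta$. They start from zero and are updated by
\begin{equation}\label{eq:H}
H^{(i)}_{n,l}=y^l+\frac{R_{n-1}(\lambda_i)}{1+R_{n-1}(\lambda_i)}\sum_{j=1}^l\binom lj H^{(i)}_{n-1,j}\,y^{l-j},\qquad y=y_i(X_n;\theta).
\end{equation}
Put $H^{(i)}_{n,0}=1$ and $e_m(x)=\sum_{l=0}^mx^l/l!$. The statistic of the chart is
\begin{equation}\label{eq:G}
G^{(i)}_n(\theta)=\log R_n(\lambda_i)+H^{(i)}_{n,1}+\log\max\Big\{1,\ \sum_{l=0}^m\frac{H^{(i)}_{n,l}}{l!}\,e_{m-l}\big(-H^{(i)}_{n,1}\big)\Big\}.
\end{equation}
It has to be evaluated at only one point per time slot. Let $\hat\lambda^{(i)}_n$ be a measurably chosen maximizer of $H^{(i)}_{n,1}$ over $\cB_i$, replaced by $\lambda_i$ if its distance from $\Lambda$ exceeds $b^{-1/4}$. Given a threshold function $A$, the \emph{moment M-SR procedure} is
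\begin{equation}\label{eq:tauM}
\tau_M=\inf\big\{n\ge1:\ G^{(i)}_n(\hat\lambda^{(i)}_n)\ge A(\hat\lambda^{(i)}_n)\text{ for some }i\big\}.
\end{equation}

Suppose that $f_\theta$ is an exponential family with natural parameter $\theta$, sufficient statistic $T$ and log-partition function $\psi$. Then $y_i(x;\theta)=(\theta-\lambda_i)\cdot T(x)-(\psi(\theta)-\psi(\lambda_i))$. Hence $H^{(i)}_{n,l}$ is a homogeneous polynomial of degree $l$ in the $d+1$ variables $\theta-\lambda_i$ and $\psi(\theta)-\psi(\lambda_i)$, and \eqref{eq:H} acts on its coefficients. A chart therefore occupies
\begin{equation}\label{eq:count}
\binom{m+d+1}{d+1}
\end{equation}
registers, each holding one real number. Finding $\hat\lambda^{(i)}_n$ is a concave maximization over a ball.

Before analyzing $\tau_M$, we state a bound that applies to every stopping time. Define
\[
\omega(\lambda)=\frac{\sqrt{\det J(\lambda)}}{\kappa(\lambda)^{d/2}},\qquad
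\Omega_u=\int_\Lambda\omega(\lambda)e^{-u(\lambda)}d\lambda,\qquad
\Delta_u=\frac d2\log\frac b{2\pi e}+\log\Omega_u.
\]

\begin{thm}[Lower bound]\label{thm:LB}
Under (A1)--(A3), $\REG_u^*\ge\Delta_u-o(1)$.
\end{thm}
\begin{proof}
See Section~\ref{sub:proofIII}.
\end{proof}

\subsection{Moment charts and posterior probabilities}
Under $P^\theta$, the posterior law of $t$ given $\mathcal{F}_n$ and $\{t\le n\}$ gives $k$ the weight
\[
\exp\Big\{\sum_{q=k}^n(\ell_\theta(X_q)+\mu)\Big\}\Big/R_n(\theta),\qquad1\le k\le n.
\]
We write $\langle\cdot\rangle_\theta$ for the average over $k$ with these weights. For a given chart $i$, let $Z_k(\theta)=\sum_{q=k}^ny_i(X_q;\theta)$ and $\bar Z_k=Z_k-\langle Z_k\rangle_{\lambda_i}$.

\begin{lem}\label{lem:minorant}
We have $H^{(i)}_{n,l}=\langle Z_k^l\rangle_{\lambda_i}$, and the sum in \eqref{eq:G} equals $\langle e_m(\bar Z_k)\rangle_{\lambda_i}$. For every data sequence and every $\theta\in\cB_i$,
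\[
G^{(i)}_n(\theta)\le\log R_n(\theta).
\]
These statements remain true if \eqref{eq:y} is weakened to $y_i\le\ell_\theta-\ell_{\lambda_i}$.
\end{lem}
\begin{proof}
In passing from $n-1$ to $n$, the old weights are multiplied by $R_{n-1}(\lambda_i)/(1+R_{n-1}(\lambda_i))$, and the remaining mass goes to $k=n$. The binomial theorem now gives both identities. Since $m$ is odd, $e_m(x)\le e^x$ for all real $x$. Also $\langle e^{\bar Z_k}\rangle_{\lambda_i}\ge1$ by Jensen's inequality. Hence $\exp G^{(i)}_n(\theta)\le R_n(\lambda_i)\langle e^{Z_k}\rangle_{\lambda_i}\le R_n(\theta)$.
\end{proof}

Thus $\tau_M$ never stops before the GLR-based SR procedure
\[
\tau_{GLR}=\inf\Big\{n\ge1:\max_{\theta\in K}\,[\log R_n(\theta)-A(\theta)]\ge0\Big\},
\]
provided $K$ contains all the points $\hat\lambda_n^{(i)}$. The false alarm probability of such a procedure is singled out as difficult in \cite{GBL}. We compute it in terms of an overshoot constant.

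Let $S_n$ be a random walk with increments $\ell_\lambda(X)+\mu$, where $X\sim f_\lambda$. Let $\chi$ have the limiting law of its overshoot over a high level, and put $\zeta(\lambda)=\E e^{-\chi}$. This constant can be computed offline from the formula $\zeta=\kappa^{-1}\exp\{-\sum_{n\ge1}n^{-1}\E e^{-S_n^+}\}$ \cite[Ch.~2]{Wood}.

\begin{thm}\label{thm:GLR}
Assume (A1)--(A3), and let $K$ be compact with $\Lambda\subset K\subset\Lambda^{r_0}$. Let $A(\theta)=b+\frac d2\log\frac b{2\pi}+a(\theta)$, where the functions $a=a_\alpha$ are uniformly bounded and equicontinuous on $\Gamma$. Then
\[
\PFA(\tau_{GLR})=\alpha\Big(\int_K\zeta(\lambda)\,\omega(\lambda)\,e^{-a(\lambda)}d\lambda+o(1)\Big).
\]
\end{thm}
\begin{proof}
See Section~\ref{sub:proofIII}.
\end{proof}

For fixed $\rho$, $K=\Lambda$ and a constant threshold $A=\log B\to\infty$, the theorem gives
\[
\PFA(\tau_{GLR})\sim\frac1{\rho B}\Big(\frac{\log B}{2\pi}\Big)^{d/2}\int_\Lambda\zeta\omega\,d\lambda .
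\]

\subsection{Additive $\epsilon$-optimality of the proposed procedure}
\begin{define}
A procedure $\tau=\tau_\alpha$ is \emph{additively $\epsilon$-optimal} for \eqref{eq:P} if $\tau\in\cT_\alpha$ for all small $\alpha$ and $\sup_{\lambda\in\Lambda}[\REG(\tau;\lambda)-u(\lambda)]\le\REG^*_u+\epsilon+o(1)$.
\end{define}

Guided by Theorem~\ref{thm:GLR}, we fix a margin $\delta>0$ and use the threshold
\begin{equation}\label{eq:A}
A(\theta)=b+\frac d2\log\frac b{2\pi}+\log\big(\zeta(\theta)\Omega_u\big)+u(\theta)+\delta .
\end{equation}

\begin{thm}\label{thm:main}
Assume (A1)--(A3). There are constants $h_0,C_0>0$, depending only on $g$, the family, $\Lambda$ and $\bar\rho$, with the following property. For every $h\in(0,h_0]$, odd $m\ge1$ and $\delta>0$, the procedure $\tau_M$ with threshold \eqref{eq:A} belongs to $\cT_\alpha$ for all small $\alpha$, and
\[
\sup_{\lambda\in\Lambda}\big[\REG(\tau_M;\lambda)-u(\lambda)\big]\le\Delta_u+\delta+C_0\Big(\frac h{h_0}\Big)^{m+1}+o(1).
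\]
\end{thm}
\begin{proof}
See Section~\ref{sub:proofIII}.
\end{proof}

Take $h=h_0/2$ and $\delta=\epsilon/2$, and let $m$ be the least positive odd integer with $C_02^{-m}\le\epsilon$. The grid then does not depend on $\epsilon$. Theorems~\ref{thm:LB} and~\ref{thm:main}, together with \eqref{eq:count}, give the following.

\begin{cor}\label{cor:main}
Under (A1)--(A3), $\REG_u^*=\Delta_u+o(1)$. In an exponential family, for every $\epsilon\in(0,1/2)$, the moment M-SR procedure is additively $\epsilon$-optimal with $O(\log^{d+1}(1/\epsilon))$ registers. This number does not depend on $\alpha$ or $\rho$.
\end{cor}

\begin{rmk}
For fixed $\rho$, the corollary describes all continuous trade-offs among the objectives of \cite{GBL}. There are procedures in $\cT_\alpha$ with $\REG(\tau;\lambda)\le\frac d2\log\frac b{2\pi e}+u(\lambda)+o(1)$ uniformly on $\Lambda$ if and only if $\int_\Lambda\omega e^{-u}d\lambda\le1$. Moreover, $\ADD^*(\lambda)=(b+O(1))/\kappa(\lambda)$ by Lemma~\ref{lem:oracle} below. So even with $m=1$ and a fixed grid, $\ADD(\tau_M;\lambda)/\ADD^*(\lambda)\to1$ uniformly on $\Lambda$. In the terminology of \cite{GBL}, this is $\epsilon$-optimality with $\epsilon=0$.
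\end{rmk}

The procedures of \cite{GBL} cannot achieve this with a bounded number of charts, however they are tuned.

\begin{prop}\label{prop:MSR}
Assume (A1)--(A3). There are $c,C>0$ such that, for small $\alpha$, every M-SR or modified M-SR procedure $\tau\in\cT_\alpha$ with $I$ grid points in $\Lambda$ and arbitrary thresholds satisfies
\[
\sup_{\lambda\in\Lambda}\REG(\tau;\lambda)\ge c\min\{bI^{-2/d},\,b^{1/10}\}-C.
\]
In particular, a regret of order $\log b$ requires $I$ to be at least of order $(b/\log b)^{d/2}$.
\end{prop}
\begin{proof}
See Section~\ref{sub:proofIII}.
\end{proof}

\begin{exmpl}
Take the example of \cite{GBL}, with $g=\mathcal{N}(0,1)$, $f_\lambda=\mathcal{N}(\lambda,1)$, $\Lambda=[0.37,2.63]$ and $\rho=0.01$. Then
\[
\Omega_0=\sqrt2\,\Big[\log\big(\lambda+\sqrt{\lambda^2+2\mu}\big)\Big]_{0.37}^{2.63}\approx2.725,\qquad\Delta_0\approx\tfrac12\log b-0.416 .
\]
For $m=1$, put $\phi_n=R_{n-1}(\lambda_i)/(1+R_{n-1}(\lambda_i))$. A chart stores $R_n(\lambda_i)$, a weighted sum $\Sigma_n=X_n+\phi_n\Sigma_{n-1}$ and a weighted count $V_n=1+\phi_nV_{n-1}$. When $\Sigma_n/V_n\in\cB_i\cap\Lambda$, its statistic is
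\[
\log R_n(\lambda_i)+\frac{(\Sigma_n-\lambda_iV_n)^2}{2V_n}.
\]
After a change to a nearby $\lambda$, the second term grows at the rate $(\lambda-\lambda_i)^2/2=D(f_\lambda,f_{\lambda_i})$. This is the drift that is lost in \eqref{eq:GBL}.
\end{exmpl}

\section{Extension: Families without Sufficient Statistics}\label{sec:ext}
Outside exponential families, the functions $H^{(i)}_{n,l}$ need not lie in a finite-dimensional space. We therefore replace \eqref{eq:y} by an approximation from below, which preserves Lemma~\ref{lem:minorant}. We require $y_i$ to be continuous in $\theta\in\cB_i$ and to satisfy
\begin{equation}\label{eq:surrogate}
y_i(x;\lambda_i)=0,\qquad0\le\ell_\theta(x)-\ell_{\lambda_i}(x)-y_i(x;\theta)\le\eta M(x),\qquad\eta b\to0 .
\end{equation}
Polynomials of low degree suffice under the following assumption.
\begin{itemize}
\item[(A4)] There is $r_a>0$ such that $\theta\mapsto\ell_\theta(x)$ extends holomorphically to the complex ball of radius $r_a$ about each point of $\Lambda$, and is bounded there by $M(x)$.
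\end{itemize}
For a change in the location of the standard Cauchy law, (A4) holds with $r_a=1/2$ and a constant $M$.

Let $p=2\lceil\log_2b\rceil$. Let $\Pi_i(x;\theta)$ be the sum of the terms of degrees $1,\ldots,p-1$ in the Taylor series of $\ell_\theta(x)$ at $\lambda_i$, and put
\begin{equation}\label{eq:poly}
y_i(x;\theta)=\Pi_i(x;\theta)-2M(x)\big(|\theta-\lambda_i|/r_a\big)^p .
\end{equation}

\begin{thm}\label{thm:ext}
Theorem~\ref{thm:main} holds, with the same $h_0$ and $C_0$, for any $y_i$ satisfying \eqref{eq:surrogate}. Under (A1)--(A4), for every $\epsilon\in(0,1/2)$, the choice \eqref{eq:poly} yields an additively $\epsilon$-optimal procedure with $O(\log^{d+1}(1/\epsilon)\log^db)$ registers.
\end{thm}
\begin{proof}
See Section~\ref{sub:proofIV}.
\end{proof}

\section{Proof}\label{sec:proof}
Throughout, $\alpha$ is sufficiently small. The letters $c$ and $C$ denote positive constants that do not depend on $\alpha$, $\rho$, the true parameter $\lambda$ or the stopping time. Unless stated otherwise, $o(1)$ terms are bounded by deterministic null sequences with the same uniformity. We drop the argument $\lambda$ when it is clear.

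By Scheff\'e's lemma and (A1), the map $\theta\mapsto M^jf_\theta$ is continuous in $L^1$ for every $j$. Hence $J$ and the Kullback--Leibler divergences are continuous, and $\int f_\theta=1$ can be differentiated twice under the integral. Thus, under $f_\lambda$, the score $\nabla\ell_\lambda$ has mean $0$ and covariance $J$, and $\nabla^2\ell_\lambda$ has mean $-J$. The functions $\kappa$ and $\omega$ are continuous and positive on the compact set of pairs $(\lambda,\mu)\in\Gamma\times[0,\bar\mu]$.

\subsection{Proofs in Section \ref{sec:main}}\label{sub:proofIII}
We begin with six lemmas. The first expresses the false alarm probability in terms of paths on which the change has already occurred.

\begin{lem}\label{lem:pfa}
Let $W$ be a finite nonzero measure on $\Gamma$, and let $R^W_n=\int R_n(\theta)W(d\theta)$. For every stopping time $\tau$,
\[
\PFA(\tau)/\alpha=\int\E^\lambda\big[e^b/R^W_\tau;\ t\le\tau<\infty\big]\,W(d\lambda).
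\]
\end{lem}
\begin{proof}
For $F\in\mathcal{F}_n$ we have $P^\lambda(F,t\le n)=\rho(1-\rho)^n\E_\infty[R_n(\lambda);F]$ and $P^\lambda(F,t>n)=(1-\rho)^nP_\infty(F)$. Therefore
\[
\int\E^\lambda[1/R_n^W;\tau=n\ge t]\,W(d\lambda)=\rho\,P(\tau=n<t).
\]
Sum over $n$ and use $\rho e^b=1/\alpha$.
\end{proof}

For the walk $S_n$ with increments $\ell_\lambda(X)+\mu$, $X\sim f_\lambda$, put
\[
\sigma_x=\inf\{n\ge0:S_n\ge x\},\qquad\chi_x=S_{\sigma_x}-x,\qquad\bar\chi=\E\chi .
\]
The walk is non-arithmetic by (A3). By the renewal theorem, $\chi_x$ converges in law to $\chi$, and the density of $\chi$ is at most the reciprocal of the mean ladder height \cite[Ch.~2]{Wood}. By Wald's identity this is at most $1/\kappa$. Lorden's inequality \cite{Lorden70}, which also covers strict crossings, gives
\begin{equation}\label{eq:lorden}
\sup_{x\ge0}\E\chi_x^2\le\frac{4\,\E(S_1^+)^3}{3\kappa}\le C .
\end{equation}
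Let $\Psi(x)=\inf_\sigma\E[\kappa\sigma+e^{x-S_\sigma}]$, where the infimum is over stopping times $\sigma\ge0$ of the observations that drive the walk.

\begin{lem}\label{lem:renewal}
The following hold as $x\to\infty$, uniformly in $(\lambda,\mu)\in\Gamma\times[0,\bar\mu]$.
\begin{itemize}
\item[(a)] For every Lipschitz function $\varphi$, $\E\varphi(\chi_x)\to\E\varphi(\chi)$. The limit is continuous in $(\lambda,\mu)$.
\item[(b)] $\Psi(x)\ge x+1+\log\zeta+\bar\chi-o(1)$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Write $w=(\lambda,\mu)$, $F_w(x)=\E\varphi(\chi_x)$ and $F_w(\infty)=\E\varphi(\chi)$. By \eqref{eq:lorden}, $F_w(x)\to F_w(\infty)$ for each $w$, and $|F_w(x)|\le C(1+x^-)$. The law of $S_1$ is weakly continuous in $w$, and by (A3) the walk almost surely avoids any given $x>0$. Skorokhod's representation and \eqref{eq:lorden} then show that $F_w(x)$ is jointly continuous for $x>0$.

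For $x\ge y\ge1$, the strong Markov property gives $F_{w'}(x)=\E F_{w'}(y-\chi_{x-y})$. Split this expectation according to whether $\chi_{x-y}\le y/2$. By \eqref{eq:lorden},
\[
|F_{w'}(x)-F_w(\infty)|\le\sup_{y/2\le z\le y}|F_{w'}(z)-F_w(\infty)|+C/y .
\]
Given $w$, the right side is as small as we wish for a suitable $y$ and all $w'$ near $w$. Letting $x\to\infty$ proves continuity of the limit, and a finite cover proves uniformity.

(b) This is a Markov stopping problem whose cost is nonnegative and tends to infinity with time. It is therefore optimal to stop as soon as the cost of stopping equals the value \cite[Chs.~4, 5]{CRS}, that is, at the first $n$ with $\Psi(x-S_n)=e^{x-S_n}$.

As a function of $z=e^x$, the value is concave and lies between $0$ and $z$, so its ratio to $z$ is nonincreasing. Hence $\{x:\Psi(x)=e^x\}=(-\infty,x_*]$ for some $x_*$. We have $x_*\ge\log\kappa$, because one observation costs $\kappa$. We also have $x_*\le C$, because the rule $\sigma_x$ gives $\Psi(x)\le x+C$ for $x\ge0$. The optimal rule is $\sigma_{x-x_*}$, so Wald's identity and (a) give
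\[
\Psi(x)=x-x_*+\bar\chi+e^{x_*}\zeta+o(1).
\]
Finally, $e^{x_*}\zeta-x_*\ge1+\log\zeta$.
\end{proof}

From now on we work under $P^\lambda$ with $\lambda\in\Lambda^{2r_0}$, and we count time from the change-point. Put $Y_q=X_{t+q-1}$ for $q\ge2-t$. Extend this sequence to all smaller $q$ by independent samples from $g$. The $Y_q$ are independent of each other and of $t$, with density $g$ for $q\le0$ and $f_\lambda$ for $q\ge1$. Let $\cG_n=\sigma(t,Y_q:q\le n)$. For a stopping time $\tau$, the variable $N=(\tau-t+1)^+$ is a $(\cG_n)$-stopping time, and
\begin{equation}\label{eq:N}
P(N=0)=\PFA(\tau),\qquad\E N=\ADD(\tau;\lambda)+1-\PFA(\tau).
\end{equation}

Define a two-sided walk by $S_0(\theta)=0$ and $S_k(\theta)-S_{k-1}(\theta)=\ell_\theta(Y_k)+\mu$, and write $S_k=S_k(\lambda)$. Let $M_k$ be the sum of $M(Y_q)$ over the $|k|$ indices $q$ that enter $S_k$. For $n\ge1$,
\[
\tilde R_n(\theta):=R_{t+n-1}(\theta)=e^{S_n(\theta)+v_n(\theta)},\qquad v_n(\theta)=\log\sum_{k=1-t}^{n-1}e^{-S_k(\theta)}\ge0 .
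\]
The index $k$ now stands for the candidate change-point $t+k$. Its weight in $\langle\cdot\rangle_\theta$ is $e^{-S_k(\theta)-v_n(\theta)}$, and $Z_k=\sum_{q=k+1}^ny_i(Y_q;\theta)$.

Let $D_0>0$ be a lower bound for $D(f_\theta,g)$ and $D(g,f_\theta)$ on $\Gamma$, and put $c_1=D_0/4$. Let $j_0>0$ be a lower bound for the eigenvalues of $J$ on $\Gamma$. Let $\bar M$ bound the mean of $M$ under $g$ and under all $f_\theta$. Fix $r\in(0,r_0]$ with $\bar Mr\le\min\{D_0/2,j_0/8\}$.

The next variable measures how far from $t$ the posterior mass can lie. Let $L$ be the least positive integer such that, for all $|k|\ge L$,
\begin{equation}\label{eq:L}
M_k\le2\bar M|k|,\qquad\text{and}\qquad
S_k(\theta)\ge c_1|k|\ \ \text{whenever}\ \begin{cases}k>0,\ |\theta-\lambda|\le r,\ \text{ or}\\ 1-t\le k<0,\ \theta\in\Gamma.\end{cases}
\end{equation}

\begin{lem}\label{lem:L}
We have $P(L>j)\le Ce^{-cj}$, and $M_k\le C(|k|+L)$ for all $k$. For every $n\ge1$ the following hold.
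\begin{itemize}
\item[(a)] If $\theta\in\Gamma$, then $\sum_{1-t\le k<0}e^{-S_k(\theta)}\le e^{CL}$ and $\langle\sum_{q=k+1}^nM(Y_q)\rangle_\theta\le C(n+L)$.
\item[(b)] If $|\theta-\lambda|\le r$, then $v_n(\theta)$, $|\nabla v_n(\theta)|$ and $\langle M_k\rangle_\theta$ are at most $CL$. Also $\langle e^{x|k|}\rangle_\theta\le Ce^{xL}$ for $0\le x\le c_1/2$.
\item[(c)] Let $|\theta-\lambda|\le r$. If $\tau$ stops no later than the first time that $\log R_n(\theta)\ge2b$, then $N\le C(L+b)$.
\end{itemize}
\end{lem}
\begin{proof}
By (A1) and Chernoff's bound, the first condition in \eqref{eq:L} fails at $k$ with probability at most $Ce^{-c|k|}$. When it holds, $|\nabla S_k(\theta)|\le2\bar M|k|$. For the second condition it is then enough to check $S_k(\theta)\ge3D_0|k|/8$ on a net whose size does not depend on $k$.

For $k>0$, the mean of $S_k(\theta)$ is at least $(D_0-\bar Mr)k\ge D_0k/2$. For $k<0$ it equals $(D(g,f_\theta)-\mu)|k|$, which is at least $D_0|k|/2$ if $\mu\le D_0/2$. Chernoff's bound applies in both cases. If $k<0$ and $\mu>D_0/2$, the condition is void unless $t>|k|$, and $P(t>|k|)\le e^{-D_0|k|/2}$. Summing over $|k|\ge j$ gives the tail bound.

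Since $M_k$ is monotone on each side of $0$, we get $M_k\le C(|k|+L)$. In particular $|S_k(\theta)|\le CL$ for $|k|<L$. For the pairs $(k,\theta)$ in \eqref{eq:L}, both $e^{-S_k(\theta)}$ and the weight of $k$ are at most $e^{-c_1|k|}$. Parts (a) and (b) follow by splitting the sums at $|k|=L$. Here we use that $|\nabla v_n|\le\langle M_k\rangle_\theta$, and that $\sum_{q=k+1}^nM(Y_q)\le M_n+M_k\mathbf{1}_{\{k<0\}}$. Part (c) holds because $\log\tilde R_n(\theta)\ge S_n(\theta)\ge c_1n$ for $n\ge L$.
\end{proof}

We next show that, near the typical stopping time, $S_n$ is the only part of the statistics that still moves. Put
\[
\beta=b^{1/100},\quad n_0=b/\kappa,\quad n_\pm=\lfloor n_0\pm b^{2/3}\rfloor,\quad v=v_{n_-}(\lambda),\quad U=\nabla S_{n_-}(\lambda).
\]
The quadratic $Q(z)=z\cdot U-\frac{n_0}2z^\top Jz$ is maximal at $\hat z=J^{-1}U/n_0$, with maximum $\hat Q=U^\top J^{-1}U/(2n_0)$. The variables $v$ and $\hat Q$ are nonnegative and $\cG_{n_-}$-measurable, and their second moments are bounded. Moreover $\E\hat Q=dn_-/(2n_0)=d/2+o(1)$.

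\begin{lem}\label{lem:window}
There is an event $\cE$ with $P(\cE^c)=O(b^{-j})$ for every $j$, on which $L\le\beta$, $|\hat z|\le C\beta b^{-1/2}$, $v+\hat Q\le C\beta^2$, and the following hold.
\begin{itemize}
\item[(a)] For $0\le n\le n_+$, $|S_n-\kappa n|\le C\beta\sqrt b$. For $1\le n\le n_-$ and $\theta\in\Gamma$, $\log\tilde R_n(\theta)\le b-cb^{2/3}$.
\item[(b)] For $n_-\le n\le n_+$ and $|z|\le b^{-9/20}$,
\[
S_n(\lambda+z)=S_n+Q(z)+o(1),\qquad\log\tilde R_n(\lambda+z)=S_n+v+Q(z)+o(1).
\]
\item[(c)] For $n_-\le n\le n_+$ and $\theta\in\Gamma$ with $|\theta-\lambda|>b^{-9/20}$,
\[
S_n(\theta)\le\log\tilde R_n(\theta)\le S_n-cb^{1/10}.
\]
\end{itemize}
\end{lem}
\begin{proof}
Let $\cE$ be the event that $L\le\beta$ and
\[
\Big|\sum_{q=k+1}^n\big(\varphi(Y_q)-\E\varphi(Y_q)\big)\Big|\le\beta\sqrt{n-k},\qquad0\le k<n\le n_+,
\]
whenever $\varphi$ is $\ell_\theta$ for some $\theta\in\Gamma$, or an entry of $\nabla\ell_\lambda$ or $\nabla^2\ell_\lambda$. By the Marcinkiewicz--Zygmund and Markov inequalities, each single inequality, even with $\beta/2$ in place of $\beta$, fails with probability $O(b^{-j})$ for every $j$. On $\{L\le\beta\}$ the centered sums of $\ell_\theta$ have gradients at most $Cb$. A union bound over $k$, $n$ and a $b^{-2}$-net of $\Gamma$ therefore bounds $P(\cE^c)$. On $\cE$ we have $|U|\le C\beta\sqrt b$ and $v\le C\beta$, which gives the bounds on $\hat z$ and $v+\hat Q$.

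The mean of $\ell_\theta+\mu$ under $f_\lambda$ is $\kappa-D(f_\lambda,f_\theta)$. By Lemma~\ref{lem:L}(a), for $1\le n\le n_+$ and $\theta\in\Gamma$,
\begin{align}
\log\tilde R_n(\theta)&\le\log(e^{CL}+n)+\max_{0\le k<n}[S_n(\theta)-S_k(\theta)]\nonumber\\
&\le n\big(\kappa-D(f_\lambda,f_\theta)\big)^++C\beta\sqrt b .\label{eq:rough}
\end{align}
Together with the definition of $\cE$, this proves (a).

For (b), Taylor's formula bounds $|S_n(\lambda+z)-S_n-Q(z)|$ by
\begin{align*}
&|z|\,|\nabla S_n(\lambda)-U|+|z|^2\|\nabla^2S_n(\lambda)+n_0J\|+|z|^3M_n\\
&\qquad\le C\big(b^{-9/20}\beta b^{1/3}+b^{-9/10}b^{2/3}+b^{-27/20}b\big)=o(1).
\end{align*}
By Lemma~\ref{lem:L}(b) and \eqref{eq:L}, we also have $|v_n(\lambda+z)-v|\le C\beta|z|+Ce^{-c_1n_-}=o(1)$.

For (c), first let $|\theta-\lambda|\le r$. The choice of $r$ gives $\nabla^2S_n\preceq-(nj_0/2)\,\mathrm{Id}$ on this ball. With $z=\theta-\lambda$, it follows that
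\[
\log\tilde R_n(\theta)-S_n\le C\beta+C\beta\sqrt b\,|z|-cb|z|^2,
\]
which is at most $-cb^{1/10}$ for a smaller $c$. If $|\theta-\lambda|>r$, then $D(f_\lambda,f_\theta)\ge c$ by (A2) and compactness, and (c) follows from \eqref{eq:rough}.
\end{proof}

Let $\gamma=\gamma_\alpha$ be functions on $\Gamma$ that are equicontinuous and bounded away from $0$ and $\infty$. Let $F\subset\Gamma$ be measurable. Since $Q(z)=\hat Q-\frac{n_0}2(z-\hat z)^\top J(z-\hat z)$, parts (b) and (c) and a Gaussian integral give, on $\cE$ and for $n_-\le n\le n_+$,
\begin{equation}\label{eq:laplace}
\log\int_F\tilde R_n(\theta)\gamma(\theta)\,d\theta\le S_n+v+\hat Q+\log\frac{\gamma(\lambda)}{\omega(\lambda)}-\frac d2\log\frac b{2\pi}+o(1).
\end{equation}
Equality holds if $F$ contains the ball of radius $b^{-9/20}$ about $\lambda$.

Call a random variable $\xi$ an \emph{offset} if it is $\cG_{n_-}$-measurable, $\E\xi^2\le Cb$, and $|\xi|\le C\sqrt b$ on $\cE$. Every $\xi$ used below is an offset, by the bounds already given for $L$, $v$ and $\hat Q$. Define
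\[
\nu(\xi)=\inf\{n\ge n_-:S_n\ge b+\xi\}.
\]
By Lemma~\ref{lem:window}(a), on $\cE$ we have
\begin{equation}\label{eq:inside}
S_{n_-}\le b+\xi-cb^{2/3},\qquad S_{n_+}\ge b+\xi+cb^{2/3},
\end{equation}
and hence $\nu(\xi)\le n_+$. Everywhere, $\nu(\xi)\le C(L+b+|\xi|)$ by \eqref{eq:L}. By the Cauchy--Schwarz inequality, any variable whose second moment is polynomial in $b$ has expectation $o(1)$ over $\cE^c$. We use this repeatedly.

\begin{lem}\label{lem:passage}
Let $\xi$ be an offset.
\begin{itemize}
\item[(a)] $\kappa\E\nu(\xi)=b+\E\xi+\bar\chi+o(1)$ and $\E\exp\{b+\xi-S_{\nu(\xi)}\}=\zeta+o(1)$. Hence, if $N\le C(L+b)$ everywhere and $N\le\nu(\xi)$ on $\cE$, then $\kappa\E N\le b+\E\xi+\bar\chi+o(1)$.
\item[(b)] If $P(\nu(\xi-\varepsilon)\le N\le\nu(\xi+\varepsilon))\to1$ for every $\varepsilon>0$, then $P(N=\nu(\xi))\to1$.
\item[(c)] Let $W$ be a probability measure on $\Gamma$. Suppose that $\log R^W_{t+n-1}\le S_n-\xi$ on $\cE$ for $n_-\le n\le n_+$. Then every $\tau\in\cT_\alpha$ satisfies
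\[
\kappa\E N+\E[e^b/R^W_\tau;\,t\le\tau<\infty]\ge b+\E\xi+1+\log\zeta+\bar\chi-o(1).
\]
\end{itemize}
\end{lem}
\begin{proof}
Put $x=b+\xi-S_{n_-}$. By \eqref{eq:inside}, $x\ge cb^{2/3}$ on $\cE$.

(a) Given $\cG_{n_-}$, the overshoot $S_{\nu(\xi)}-b-\xi$ has the law of $\chi_x$. The claims follow from Lemma~\ref{lem:renewal}(a) and Wald's identity.

(b) The times $\nu(\xi-\varepsilon)$ and $\nu(\xi+\varepsilon)$ coincide unless the overshoot at the first of them is less than $2\varepsilon$. Apply Lemma~\ref{lem:renewal}(a) to a Lipschitz function between the indicators of $(-\infty,2\varepsilon]$ and $(-\infty,3\varepsilon]$. This shows that the exceptional event has probability at most $3\varepsilon/\kappa+o(1)$. Now let $\varepsilon\to0$.

(c) We may assume that $N<\infty$ almost surely. Put $\Xi_n=\kappa n+e^{b+\xi-S_n}$ and $\nu'=\inf\{n\ge n_+:S_n\ge b+\xi+\log b\}$. Define
\[
N'=\begin{cases}N&\text{if }n_-\le N\le n_+\text{ and }S_N\ge b+\xi-2\log b,\\ \nu'&\text{otherwise.}\end{cases}
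\]
Then $N'\ge n_-$ is a stopping time. Since $\Xi_{N'}\le\kappa\nu'+b^2$ and $\nu'\le C(L+b+|\xi|)$, we have $\E[\Xi_{N'};\cE^c]=o(1)$. On $\cE$ we have $\nu'=n_+$ and $\Xi_{\nu'}\le\kappa n_++1/b$. Therefore $\E[\Xi_{N'};\cE,N=0]\le C\alpha b=o(1)$.

On $\cE\cap\{N\ge1\}$ we claim that
\[
\kappa N+e^b/R^W_\tau\ge\Xi_{N'}-1/b .
\]
In the first case of the definition of $N'$, this follows from the hypothesis. In the second case, either $N>n_+$, or $e^b/R_\tau^W\ge b^2\ge\kappa n_+$. The latter follows from Lemma~\ref{lem:window}(a) if $N<n_-$, and from the hypothesis if $n_-\le N\le n_+$. This proves the claim.

The left side of (c) is thus at least $\E\Xi_{N'}-o(1)$. Conditioning on $\cG_{n_-}$ gives $\E\Xi_{N'}\ge\kappa n_-+\E\Psi(x)$. Apply Lemma~\ref{lem:renewal}(b) on $\cE$ and $\Psi\ge0$ on $\cE^c$, and use $\E x=b+\E\xi-\kappa n_-$.
\end{proof}

The last lemma is a uniform version of the classical expansion for a known parameter (compare \cite{TV}).

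\begin{lem}\label{lem:oracle}
Put $b^*(\lambda)=b+\log\zeta+\bar\chi-\E v=b+O(1)$. Then $\kappa\,(\ADD^*(\lambda)+1)=b^*(\lambda)+o(1)$.
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:passage}(c) with $W$ the point mass at $\lambda$ and $\xi=-v-o(1)$. By Lemma~\ref{lem:pfa}, the second term on its left side is at most $1$. Hence $\kappa\E N\ge b^*-o(1)$ for all $\tau\in\cT_\alpha$.

Conversely, fix $\delta'>0$, and let $\tau$ be the first $n$ with $\log R_n(\lambda)\ge b+\log\zeta+\delta'$. The integrand in Lemma~\ref{lem:pfa} is then at most $1/\zeta\le C$, so $P(N=0)\to0$. Put $\xi=\log\zeta+\delta'-v$. By Lemma~\ref{lem:window}(a),(b) and Lemma~\ref{lem:passage}(b), $P(N=\nu(\xi))\to1$. Consequently
\[
\PFA(\tau)/\alpha=e^{-\delta'}\zeta^{-1}\E\exp\{b+\xi-S_{\nu(\xi)}\}+o(1)=e^{-\delta'}+o(1)<1 .
\]
Since $v_n(\lambda)\ge v$ for $n\ge n_-$, we have $N\le\nu(\xi)$. Hence $\kappa\E N\le b^*+\delta'+o(1)$. As $\delta'$ is arbitrary, \eqref{eq:N} completes the proof.
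\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LB}]
Let $W$ be the probability measure on $\Lambda$ with density $\gamma=\omega e^{-u}/\Omega_u$. For $\lambda\in\Lambda$, inequality \eqref{eq:laplace} shows that Lemma~\ref{lem:passage}(c) applies with
\[
\xi=\frac d2\log\frac b{2\pi}+\log\Omega_u+u(\lambda)-v-\hat Q-o(1).
\]
Here $\E\xi=\Delta_u+u(\lambda)-\E v+o(1)$. By Lemma~\ref{lem:oracle} and \eqref{eq:N}, every $\tau\in\cT_\alpha$ satisfies
\[
[\REG(\tau;\lambda)-u(\lambda)]+\E^\lambda[e^b/R^W_\tau;\,t\le\tau<\infty]\ge\Delta_u+1-o(1).
\]
Replace the first bracket by its supremum over $\Lambda$ and integrate against $W$. By Lemma~\ref{lem:pfa}, the integral of the second term is at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:GLR}]
Fix $r'\in(0,r]$. We apply Lemma~\ref{lem:pfa} to $\tau=\tau_{GLR}$, with $W$ the Lebesgue measure on $K^{r'}$.

We first bound the integrand. For $\lambda\in K^{r'}$, Lemma~\ref{lem:L}(c) gives $N\le C(L+b)$. On $\{N\ge1\}$, let $\theta\in K$ be a point at which the threshold is reached. By Jensen's inequality, Taylor's formula and Lemma~\ref{lem:L}(a), for $|z|\le r'$,
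\[
\log\frac{R_\tau(\theta+z)}{R_\tau(\theta)}\ge\Big\langle\sum_{q=k+1}^N(\ell_{\theta+z}-\ell_\theta)(Y_q)\Big\rangle_\theta\ge z\cdot\mathbf{g}-C(L+b)|z|^2,
\]
where the vector $\mathbf{g}$ does not depend on $z$. Integrate $R_\tau(\theta+z)$ over the half of the ball $|z|\le(L+b)^{-1/2}$ on which $z\cdot\mathbf{g}\ge0$. Once $b^{-1/2}\le r'$, this gives
\begin{equation}\label{eq:dom}
e^b/R^W_\tau\le Ce^{-\min a}(1+L/b)^{d/2},
\end{equation}
with $C$ independent of $r'$ and $a$. The integrand therefore has a bounded second moment. It follows that $\PFA(\tau)\le C\alpha$, and that $K^{r'}\setminus K$ contributes at most $C\,\mathrm{vol}(K^{r'}\setminus K)$ to $\PFA(\tau)/\alpha$.

Now fix a Lebesgue density point $\lambda$ of $K$. Limits in this paragraph need not be uniform in $\lambda$. At such a point, $\mathrm{dist}(\lambda+z,K)=o(|z|)$ as $z\to0$. Since $\sqrt b\,\hat z$ is bounded in probability, $\sqrt b\,\mathrm{dist}(\lambda+\hat z,K)\to0$ in probability. By Lemma~\ref{lem:window}(b),(c) and the equicontinuity of $a$,
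\[
\max_{\theta\in K}[\log\tilde R_n(\theta)-A(\theta)]-\big[S_n+v+\hat Q-A(\lambda)\big]\to0
\]
in probability, uniformly in $n_-\le n\le n_+$. Also $P(N<n_-)\to0$, by Lemma~\ref{lem:window}(a) and the bound $\PFA(\tau)\le C\alpha$. Put $\xi=A(\lambda)-b-v-\hat Q$. Lemma~\ref{lem:passage}(b) gives $P(N=\nu(\xi))\to1$. On $\cE\cap\{N=\nu(\xi)\}$, the equality case of \eqref{eq:laplace} gives
\[
e^b/R^W_\tau=\omega(\lambda)e^{-a(\lambda)}\exp\{b+\xi-S_{\nu(\xi)}\}\,(1+o(1)).
\]
By \eqref{eq:dom} and Lemma~\ref{lem:passage}(a), the expectation in Lemma~\ref{lem:pfa} equals $\zeta\omega e^{-a}+o(1)$ at $\lambda$.

Almost every point of $K$ is a density point. Apply dominated convergence on $K$, and then let $r'\to0$. Since $K$ is compact, $\mathrm{vol}(K^{r'}\setminus K)\to0$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We allow any $y_i$ satisfying \eqref{eq:surrogate}. The choice \eqref{eq:y} is the case $\eta=0$.

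\emph{Step 1: false alarms.} Fix $r'\in(0,r_0]$. For small $\alpha$, all the points $\hat\lambda^{(i)}_n$ lie in $K=\Lambda^{r'}$. Hence $\tau_M\ge\tau_{GLR}$ by Lemma~\ref{lem:minorant}. By Lemma~\ref{lem:renewal}(a), the threshold \eqref{eq:A} meets the conditions of Theorem~\ref{thm:GLR}. Therefore
\[
\PFA(\tau_M)/\alpha\le e^{-\delta}\big(1+C\,\mathrm{vol}(\Lambda^{r'}\setminus\Lambda)\big)+o(1).
\]
If $r'$ is small enough, this is eventually less than $1$.

\emph{Step 2: accuracy of the chart.} Let $\lambda\in\Lambda$. Choose $i$ with $|\lambda-\lambda_i|\le h/2$, and drop the superscript $(i)$. We require $h_0\le r/2$, so that $\cB_i$ lies within distance $r$ of $\lambda$. Write $\tilde G_n=G_{t+n-1}$ and $\langle\cdot\rangle=\langle\cdot\rangle_{\lambda_i}$. For $\theta\in\cB_i$, Lemma~\ref{lem:minorant} gives
\begin{equation}\label{eq:gap}
\log\tilde R_n(\theta)-\tilde G_n(\theta)=\log\frac{\tilde R_n(\theta)}{\tilde R_n(\lambda_i)\langle e^{Z_k}\rangle}+\log\frac{\langle e^{\bar Z_k}\rangle}{\max\{1,\langle e_m(\bar Z_k)\rangle\}} .
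\end{equation}
The first term equals $-\log\langle\exp\{-\sum_{q=k+1}^n(\ell_\theta-\ell_{\lambda_i}-y_i)(Y_q)\}\rangle_\theta$. By Jensen's inequality and Lemma~\ref{lem:L}(a), it is at most $C\eta(n+L)$.

For the second term, note that $|y_i|\le2hM$ once $\eta\le h$. Thus $|Z_k-Z_0|\le2hM_k$, and Lemma~\ref{lem:L} gives
\[
|\bar Z_k|\le2h(M_k+\langle M_k\rangle)\le C_1h(|k|+L)
\]
for a constant $C_1$ that does not depend on $h$ or $m$. Choose $h_0\le r/2$ so small that $C_1h_0\le c_1/2$ and $\E e^{2C_1h_0L}\le C$. This is possible by the tail bound on $L$. With $s=h/h_0\le1$, Lemma~\ref{lem:L}(b) yields
\[
\langle e^{|\bar Z_k|/s}\rangle\le Ce^{2C_1h_0L}.
\]
The second term in \eqref{eq:gap} is therefore at most $\log\langle e^{\bar Z_k}\rangle\le CL$. It is also at most $\langle e^{\bar Z_k}-e_m(\bar Z_k)\rangle$, because the logarithm is $1$-Lipschitz on $[1,\infty)$. Moreover
\[
e^x-e_m(x)\le\sum_{l>m}|x|^l/l!\le s^{m+1}e^{|x|/s}.
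\]
We conclude that, for all $n\ge1$ and $\theta\in\cB_i$,
\begin{equation}\label{eq:gap2}
\log\tilde R_n(\theta)-\tilde G_n(\theta)\le C\eta(n+L)+\Phi(L),\qquad\Phi(x)=C\min\{x,\,s^{m+1}e^{2C_1h_0x}\}.
\end{equation}
Here $\E\Phi(L)\le C_0s^{m+1}$, and neither $h_0$ nor $C_0$ depends on $h$, $m$, $\delta$ or $u$.

\emph{Step 3: the maximizer.} Work on $\cE$, with $n_-\le n\le n_+$. By \eqref{eq:surrogate} and Lemma~\ref{lem:L}(a),
\[
H_{t+n-1,1}(\theta)=S_n(\theta)-S_n(\lambda_i)-\langle S_k(\theta)-S_k(\lambda_i)\rangle+o(1)
\]
uniformly on $\cB_i$. The averaged term is Lipschitz in $\theta$ with constant $\langle M_k\rangle\le C\beta$.

Let $\hat\theta$ maximize $H_{t+n-1,1}$ over $\cB_i$. Comparing $\hat\theta$ with $\lambda$ gives $S_n(\hat\theta)\ge S_n-C\beta$. By Lemma~\ref{lem:window}(c), this forces $|\hat\theta-\lambda|\le b^{-9/20}$. Hence $\hat\theta$ is not replaced by $\lambda_i$, and $A(\hat\theta)=A(\lambda)+o(1)$.

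Next compare $\hat\theta$ with $\lambda+\hat z\in\cB_i$. The averaged term differs by $O(\beta b^{-9/20})=o(1)$ between these two points. Lemma~\ref{lem:window}(b) therefore gives $Q(\hat\theta-\lambda)\ge\hat Q-o(1)$. Together with \eqref{eq:gap2}, this yields
\begin{equation}\label{eq:Glow}
\tilde G_n(\hat\theta)-A(\hat\theta)\ge S_n+v+\hat Q-\Phi(L)-A(\lambda)-o(1).
\end{equation}

\emph{Step 4: the delay.} Define $L'$ in the same way as $L$, but ignoring the indices $k>n_-$. Then $L'$ is $\cG_{n_-}$-measurable, $L'\le L$, and $L'=L$ on $\cE$. By \eqref{eq:Glow}, $N\le\nu(\xi)$ on $\cE$ for the offset
\[
\xi=A(\lambda)-b-v-\hat Q+\Phi(L')+o(1).
\]
Since $H_{n,1}(\lambda_i)=0$, we always have $G_n(\hat\lambda_n)\ge\log R_n(\lambda_i)$. As $A\le2b$, Lemma~\ref{lem:L}(c) gives $N\le C(L+b)$. Lemma~\ref{lem:passage}(a) now shows that
\begin{align*}
\kappa\E N&\le A(\lambda)-\E v-d/2+\bar\chi+C_0s^{m+1}+o(1)\\
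&=b^*(\lambda)+\Delta_u+u(\lambda)+\delta+C_0s^{m+1}+o(1).
\end{align*}
Lemma~\ref{lem:oracle} and \eqref{eq:N} complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:MSR}]
We first show that $\log B_i\ge b-C$ for every $i$. The $i$th chart, run alone, has false alarm probability at most $\alpha$. Under $P^{\lambda_i}$, the logarithm of its statistic is at least $S_n$ in both versions of the procedure. The chart therefore stops by the time $S_n$ first exceeds $(\log B_i)^+$. By \eqref{eq:lorden} and the bound $v_n\le CL$, with probability at least $1/2$ it stops at a time $\tau\ge t$ with $R_\tau(\lambda_i)\le C\max\{B_i,1\}$. Lemma~\ref{lem:pfa} gives $1\ge ce^b/\max\{B_i,1\}$, which proves the claim.

By comparing volumes, we can find $\lambda\in\Lambda$ at distance at least $cI^{-1/d}$ from every grid point. We have $Q(z)\le2\hat Q-\frac{n_0}4z^\top Jz$. Hence, by Lemma~\ref{lem:window}(b),(c), on $\cE$ and for $n_-\le n\le n_+$,
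\[
\max_i\log\tilde R_n(\lambda_i)\le S_n+v+2\hat Q+1-x_b,\qquad x_b=c\min\{bI^{-2/d},b^{1/10}\}.
\]
The modified statistics are no larger than these. By Lemma~\ref{lem:window}(a), no chart crosses its threshold on $\cE$ for $1\le n<n_-$. So $N\ge\nu(\xi)$ on $\cE\cap\{N\ge1\}$, where $\xi=x_b-C-v-2\hat Q$. Since $\alpha n_+\to0$, Lemma~\ref{lem:passage}(a) gives $\kappa\E N\ge b+x_b-C$. The proposition follows from Lemma~\ref{lem:oracle}.
\end{proof}

\begin{rmk}\label{rmk:lattice}
Suppose that (A3) is weakened to $f_\theta\ne g$, as for Poisson or Bernoulli data. Set $\zeta=1$ and $\bar\chi=0$, and take $\delta$ to be a sufficiently large constant. Then Theorems~\ref{thm:LB} and~\ref{thm:main} hold with $O(1)$ in place of $o(1)$. Indeed, Lemmas~\ref{lem:pfa}, \ref{lem:L} and~\ref{lem:window} are unchanged. In the delay estimates, Lemma~\ref{lem:renewal} is replaced by \eqref{eq:lorden} and by the bound $\Psi(x)\ge x+1$, which follows from Wald's identity and $e^y\ge1+y$. The false alarm constraints follow directly from Lemma~\ref{lem:pfa} and \eqref{eq:dom}.
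\end{rmk}

\subsection{Proofs in Section \ref{sec:ext}}\label{sub:proofIV}
\begin{proof}[Proof of Theorem \ref{thm:ext}]
The first statement was proved together with Theorem~\ref{thm:main}. For the second, take $h=\min\{h_0,r_a\}/2$, and let $z=\theta-\lambda_i$ with $|z|\le h$. Apply Cauchy's estimate on the complex line through $\lambda_i$ in the direction of $z$. It bounds the Taylor term of degree $l$ by $M(x)(|z|/r_a)^l$. Summing over $l\ge p$ gives
\[
|\ell_\theta(x)-\ell_{\lambda_i}(x)-\Pi_i(x;\theta)|\le2M(x)(|z|/r_a)^p .
\]
Hence \eqref{eq:poly} satisfies \eqref{eq:surrogate} with $\eta=4\cdot2^{-p}\le4b^{-2}$. With $\delta$ and $m$ chosen as for Corollary~\ref{cor:main}, the procedure is additively $\epsilon$-optimal.

Since $p$ is even, $y_i$ is a polynomial in $\theta$ of degree at most $p$. By \eqref{eq:H}, $H^{(i)}_{n,l}$ has degree at most $lp$. Each chart therefore needs at most $1+m(mp+1)^d$ registers. The number of charts is fixed, $m=O(\log(1/\epsilon))$ and $p=O(\log b)$, which gives the stated count.
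\end{proof}

\section{Conclusion}\label{sec:con}
For Bayesian QCD with a smooth post-change family, we have determined the minimax regret up to $o(1)$, together with all continuous trade-offs between the delays at different parameters. Adding posterior moments to the charts of \cite{GBL} turns the relative loss caused by the grid into an additive loss, which decreases geometrically in the number of moments. In exponential families the memory needed depends on the tolerance $\epsilon$ but not on $\alpha$ or $\rho$.

All guarantees here, including the false alarm bound, are asymptotic. We have not optimized $h_0$ and $C_0$, analyzed rounding errors, or tested the procedure by simulation. We also do not know whether the order $\log^{d+1}(1/\epsilon)$ can be reduced.

\end{document}
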